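# High-Precision Pricing of Radio Access Network Slices from Aggregate Loads: An Exponential Lower Bound for Two Tenants with Private Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The owner of a sliced radio access network (RAN) can steer selfish tenants by adjusting prices in response to aggregate loads. When all tenants weigh money equally, the ellipsoid method induces a target load on $R$ resources to accuracy $\varepsilon$ with a number of trials polynomial in $R$ and $\log(1/\varepsilon)$, even if the tenants have unknown convex costs. We prove that no such algorithm exists for arbitrary price sensitivities. Our model is the linear slicing game of D'Oro et al., with a private convex cost added for each tenant. With two tenants, one of which has zero or exponentially small price sensitivity, every randomized algorithm needs $(4/3)^{R-1}$ trials to balance $R$ identical radio heads to an accuracy of $2^{-\Theta(R^2)}$. This holds although loads are observed exactly, balancing prices exist, and the Hessians of the private costs are known to within a factor $1\pm2^{-R}$. On the same instances, $O(R^3)$ trials suffice if each tenant's load is observed separately. We also give polynomial bounds on the number of trials for separable private costs, and for polynomially many tenants whose sensitivities are at least inverse polynomial, given a wide enough price range.**

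## I. Introduction

Network slicing lets a telco operator (TO) lease one physical RAN to several mobile virtual network operators (MVNOs). Each MVNO decides how to spread its users over the remote radio heads (RRHs), and it does not disclose the reasons for its choice. The TO influences these decisions through the leasing prices.

D'Oro, Restuccia, Melodia and Palazzo [1] model this interaction as a congestion game in which each MVNO has its own sensitivity to prices, possibly zero. They prove that the Nash equilibrium (NE) is unique and can be reached by publishing only aggregate congestion levels. They also propose a pricing rule that reads only aggregate loads, and they evaluate it by simulation. We ask what any such rule can achieve on the most basic task, which is to find prices that produce a prescribed load.

**Challenges.** Suppose that all tenants have the same sensitivity. Then the equilibrium load is the gradient of a concave function of the prices, so each observation cuts off a half-space of candidate prices. Roth, Ullman and Wu [3] use this structure to obtain polylogarithmic dependence on the accuracy, with no parametric assumption on the follower's utility. The same structure is present if sensitivities differ but congestion levels are fixed.

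The structure is lost when both features are present. A price change moves the price-sensitive tenants, the resulting congestion moves the others, and the TO sees only the sum. To our knowledge, the best earlier lower bound for inducing a given target in a congestion game is linear in the number of resources [2].

**Contributions.** We add a private convex cost to each MVNO in the game of [1] and prove the following.

1. *An exponential lower bound (Theorem 3).* Two MVNOs suffice to make load balancing from aggregate observations require $(4/3)^{R-1}$ slots. The accuracy is $2^{-\Theta(R^2)}$, and one sensitivity is at most that small. The bound applies to randomized algorithms with unlimited computation. It excludes every guarantee polynomial in $R$ and $\log(1/\varepsilon)$ that is uniform in the sensitivities.
2. *A separation between feedback models (Theorem 3).* The same instances are solved in $O(R^3)$ slots if the TO sees the two MVNOs' loads separately.
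3. *Two tractable cases (Theorems 8 and 9).* Polynomially many slots suffice for separable private costs, whatever the sensitivities. They also suffice for arbitrary convex costs if the sum of the inverse sensitivities and the RRH capacities are polynomially bounded, and the price range is wide enough.

The first item is the main result. Its hard costs are smooth and nearly quadratic, but they have exponentially long descriptions. It makes no claim about inverse-polynomial accuracy, or about models with few parameters such as the original game of [1].

**Paper Organization.** Sections II and III describe the scenario and the problem. Section IV proves the lower bound, and Section V gives the algorithms. Section VI reviews related work and Section VII concludes. The longer proofs are in the Appendix.

## II. Network Scenario and Problem Overview

We consider one cluster of RRHs owned by one TO. In each time slot the TO posts a unit price for every RRH, the MVNOs reach the NE, and the TO measures the total load of every RRH. The MVNOs' parameters stay fixed. Besides congestion and payments, each MVNO bears a private cost that depends on its own allocation, for example through coverage or backhaul.

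The difficulty comes from a simple ambiguity. If one MVNO moves some users in one direction and the other moves equally many in the opposite direction, the TO sees nothing. A price-insensitive MVNO reacts only to congestion. Its contribution therefore cancels between two slots that have different prices and almost equal loads. We call such a pair a *collision*.

We construct games with $R-1$ scales of load. A collision at one scale needs information that only collisions at the preceding, coarser scale provide. A counting argument shows that each scale multiplies the required number of slots by at least $4/3$. Reaching the target is a collision at the finest scale.

## III. Price Discovery Problem Formulation

### A. The Slicing Game

There are $R\ge2$ RRHs and $M$ MVNOs. RRH $r$ has capacity $N_r\ge1$, and $N=\max_rN_r$. MVNO $m$ chooses an allocation in the simplex
$$\mathcal S_m=\Big\{\xi\in\mathbb R^R_{\ge0}:\sum_r\xi_r=n_m\Big\}.$$
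The load vector is $X=\sum_m\xi_m$, and the congestion level of RRH $r$ is $\phi_r=X_r/N_r$. Under prices $p$, MVNO $m$ has cost
$$c_m=\sum_r\xi_{m,r}(\phi_r+\pi_mp_r)+f_m(\xi_m).\tag{1}$$
Here $\pi_m\in[0,1]$ is its price sensitivity. The private cost $f_m$ is closed, convex and finite somewhere on $\mathcal S_m$. The game of [1] is the case $f_m=0$. Norms are Euclidean unless marked.

For a vector $v$ of unit costs, define
$$g_m(v)=-\min_{\xi\in\mathcal S_m}\Big\{f_m(\xi)+\sum_r\frac{\xi_r^2}{2N_r}+\langle v,\xi\rangle\Big\},\tag{2}$$
and call the minimizer $\xi_m(v)$ the *demand*. The objective is $(1/N)$-strongly convex. Hence $g_m$ is convex, $\nabla g_m(v)=-\xi_m(v)$, and
$$\langle\xi_m(v)-\xi_m(v'),v-v'\rangle\le-\|\xi_m(v)-\xi_m(v')\|^2/N.\tag{3}$$
In particular, demands are $N$-Lipschitz.

**Proposition 1.** *For every $p$ the game has a unique NE. Its congestion vector $\phi(p)$ minimizes*
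$$\Phi_p(\phi)=\tfrac12\sum_rN_r\phi_r^2+\sum_mg_m(\phi+\pi_mp).$$

*Proof:* The optimality conditions of (1) and (2) coincide when $v=\phi+\pi_mp$. So a profile is an NE exactly when each MVNO plays $\xi_m(\phi+\pi_mp)$. These demands produce the congestion $\phi$ exactly when $\nabla\Phi_p(\phi)=0$, and $\Phi_p$ is strongly convex. ■

### B. The Operator's Task

Let $X(p)$ be the equilibrium load, and let $p^\circ=\frac12\mathbf 1$.

**Definition 2.** In *price discovery*, the TO knows the capacities, an accuracy $\varepsilon\in(0,1]$ and a target $X^*$. It is promised that $X(p^*)=X^*$ for some *clearing price* $p^*\in[0,1]^R$. In each slot it posts $p\in[0,1]^R$ and observes $X(p)$ exactly. It succeeds when it posts a price with $\|X(p)-X^*\|\le\varepsilon$.

An algorithm may be any measurable, adaptive, randomized rule.

## IV. Lower Bound Analysis

### A. Main Result

**Theorem 3** (Exponential lower bound)**.** *There is an absolute constant $C_0$ with the following property. Let $R\ge2$, $\varepsilon=2^{-C_0(R-1)^2}$ and $\nu\in[0,\varepsilon]$. Consider two MVNOs with*
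$$N_r=1,\qquad n_1=n_2=R,\qquad(\pi_1,\pi_2)=(\nu,1),\qquad X^*=2\cdot\mathbf 1.$$
*There is a distribution over the private costs $(f_1,f_2)$ such that:*

*(a) Every instance has a clearing price within distance $2^{-R}$ of $p^\circ$. Each $f_m$ is smooth, and its Hessian along $\mathcal S_m$ is everywhere within a factor $1\pm2^{-R}$ of a positive definite matrix that does not depend on the instance.*

*(b) Every algorithm that uses fewer than $(4/3)^{R-1}$ slots succeeds with probability at most $2^{-R}$, even if it knows the distribution.*

*(c) A deterministic algorithm that also observes $\xi_2$ succeeds on every instance in $O(R^3)$ slots.*

We construct the instances next and then prove (b). Parts (a) and (c) are proved in Appendices A and C.

### B. The Hard Instances

Put $k=R-1$ and $\theta=2^{-Ck}$, where $C$ is a large absolute integer. Factors written $2^{O(k)}$ never depend on $C$, so we may assume that each is at most $\theta^{-1/4}$. Let $\delta=\theta^{1/2}$, $\sigma=\theta^{30k}$ and $\varepsilon=\sigma^4$. For $0\le j\le k$ define
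$$d_j=\sigma\theta^{10j},\qquad\lambda_j=\sigma^2\theta^{-6j},\qquad\eta_j=\sigma^3\theta^{4j+5}.$$
The $\lambda_j$ will measure distances between prices, and the $\eta_j$ distances between loads. They satisfy
$$\lambda_{j-1}=\theta^6\lambda_j,\qquad\eta_j=\theta^4\eta_{j-1}=\theta^5d_j\lambda_j=d_j\lambda_{j-1}/\theta.\tag{4}$$
Let $D=\mathrm{diag}(d_1,\dots,d_k)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, whose integer translates sum to one. For $i\in\mathbb Z^k$ let $\chi_i(x)=\prod_l\chi(x_l-i_l)$. A *$j$-field of mesh $\mu$* is a function $x\mapsto\theta\mu^2Z(x/\mu)$ on $\mathbb R^k$, where
$$Z(x)=\sum_{\|i\|_\infty\le2/\mu}\chi_i(x)\big(\omega_i+\omega_i'(x_j-i_j)\big).$$
It depends linearly on its coefficients $\omega_i,\omega'_i$.

For $1\le j\le k$, let $\alpha_j$ be a $j$-field of mesh $\theta^2\lambda_j$, and let $\beta_j$ be a $j$-field of mesh $\theta\eta_{j-1}$. Set
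$$\Gamma(x)=\tfrac12\|x\|^2+\sum_j\alpha_j(x),\qquad H(v)=\tfrac34\|v\|^2+\sum_j\beta_j(v).$$

Draw all coefficients independently with density $\frac12e^{-|t|}$. Call the coefficient vector $\omega$ *typical* if $\|\omega\|_\infty\le\theta^{-1/4}$, and *admissible* if $\|\omega\|_\infty\le\theta^{-1/4}+1$. All meshes lie in $[\sigma^4,\sigma]$, so there are at most $4k(5\sigma^{-4})^k$ coefficients. By a union bound, $\omega$ is typical with probability at least $1/2$. The distribution in Theorem 3 is conditioned on this event.

At any point, at most $2^k$ terms of a field are active. Therefore every admissible $\omega$ satisfies
$$\|\nabla^2\Gamma-I\|\le\delta,\quad\|\nabla^2H-\tfrac32I\|\le\delta,\quad\|\nabla\Gamma(0)\|\le\lambda_k,\quad\|\nabla H(0)\|\le\sigma^3.\tag{5}$$

Identify the zero-sum subspace of $\mathbb R^R$ isometrically with $\mathbb R^k$, and write $\bar p$ for the projection of $p$ onto it. Define
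$$h_1(v)=H(v)-\frac{\|v\|^2}{2(1-\nu)},\qquad h_2(y)=\Gamma(Dy)+\frac{\nu\|y\|^2}{2(1-\nu)}.$$
The private costs are
$$f_m(\mathbf 1+\zeta)=h_m^*(-\zeta)-\tfrac12\|\zeta\|^2,$$
where $h_m^*$ is the convex conjugate of $h_m$.

**Proposition 4** (Equilibrium response)**.** *Let $\omega$ be admissible. Then Theorem 3(a) holds. For $p\in[0,1]^R$, put $x=(1-\nu)D\bar p$, and let $v$ be the unique solution of*
$$\nabla H(v)+D\nabla\Gamma(x+Dv)=0.\tag{6}$$
*Then $X(p)=X^*+v-\nu\bar p$, $\|x\|\le\sigma$ and $\|v\|\le\sigma^2$.*

The proof is in Appendix A. In effect, the TO chooses a *position* $x$ and observes the *answer* $v$.

### C. Collisions and Labels

Fix an algorithm that uses $T<(4/3)^k$ slots. Let $x^t$ and $v^t$ be the position and answer in slot $t$. The distance between slots $s$ and $t$ is $\|x^s-x^t\|$. To represent the target, add a virtual slot $0$ with $v^0=0$, at infinite distance from all other slots.

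**Definition 5.** For $0\le j\le k$, a *$j$-collision* is a pair of slots $\{s,t\}$ at distance at least $\lambda_j$ with $\|v^s-v^t\|\le\eta_j$. Its *time* is $\max(s,t)$. For $j\ge1$ and $1\le s\le t$, slot $s$ is *$j$-isolated at time $t$* if no $(j-1)$-collision of time less than $t$ has an endpoint within distance $\lambda_j$ of $s$.

For $1\le j\le k$, give each slot a hidden *label*:
$$\ell_j(t)=d_j\,\partial_j\Gamma(x^t)\quad(t\ge1),\qquad\ell_j(0)=-\partial_jH(0).$$
Labels have two properties.

- **(L1)** Slots within distance $12\lambda_{j-1}$ have labels within $\eta_j$. Indeed, $\nabla\Gamma$ is 2-Lipschitz and $24d_j\lambda_{j-1}=24\theta\eta_j$.
- **(L2)** The endpoints of a $j$-collision have labels within $4\eta_j$. Indeed, $\|Dv^t\|\le\sigma^3\le\lambda_{j-1}$, so (6) gives $|\ell_j(t)+\partial_jH(v^t)|\le\eta_j$. Moreover, $\nabla H$ is 2-Lipschitz.

The next lemma says that the TO cannot aim the label of an isolated slot.

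**Lemma 6** (Isolated slots have separated labels)**.** *With probability at least $1-2^{-R}$, the following holds for all $1\le j\le k$, $1\le s\le t\le T$ and $0\le s'\le t$. If $s$ is $j$-isolated at time $t$, and $s'$ is at distance more than $\lambda_j$ from $s$, then*
$$|\ell_j(s)-\ell_j(s')|>20\eta_j.$$

The proof, in Appendix B, changes $\Gamma$ and $H$ together. The label of $s$ moves while all earlier answers remain exactly the same.

### D. Counting Collisions

Let $I_j$ be the set of slots $t\ge1$ that belong to a $j$-collision. By (4), $I_j\subseteq I_{j-1}$. Let $P_j$ be the largest size of a subset of $I_j$ whose pairwise distances exceed $6\lambda_j$.

**Lemma 7.** *Whenever the conclusion of Lemma 6 holds, $P_{j-1}\ge\frac43P_j$ for $1\le j\le k$.*

*Proof:* Let $Y\subseteq I_j$ and $Y'\subseteq I_{j-1}$ attain $P_j$ and $P_{j-1}$. By maximality, each $t\in I_{j-1}$ has a representative $\mathrm{rep}(t)\in Y'$ within distance $6\lambda_{j-1}$.

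The balls of radius $3\lambda_j$ around the slots $y\in Y$ are disjoint, and the ball of $y$ contains $\mathrm{rep}(y)$. Call $y$ *lonely* if its ball contains no other element of $Y'$. If $L$ slots are lonely, then
$$|Y'|\ge2|Y|-L.\tag{7}$$

We now show that $|Y'|\ge2L$. Let $y$ be lonely. Every slot of $I_{j-1}$ within distance $2\lambda_j$ of $y$ has representative $\mathrm{rep}(y)$, and so lies within $12\lambda_{j-1}$ of $y$.

Among the $(j-1)$-collisions with such an endpoint, choose an earliest one. Let $t(y)$ be its time and $s(y)$ that endpoint. The ball of radius $\lambda_j$ around $s(y)$ lies in the ball of radius $2\lambda_j$ around $y$. Hence $s(y)$ is $j$-isolated at time $t(y)$.

Take distinct lonely slots $y,y'$ with $t(y')\le t(y)$. Then $s(y')\le t(y)$, and the distance between $s(y)$ and $s(y')$ exceeds $6\lambda_j-24\lambda_{j-1}>\lambda_j$. By Lemma 6, the labels $\ell_j(s(y))$ of the lonely slots are more than $20\eta_j$ from one another. They are also more than $20\eta_j$ from $\ell_j(0)$.

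Let $\hat y$ be a partner of the lonely slot $y$ in a $j$-collision. By (L1) and (L2), its label is within $5\eta_j$ of $\ell_j(s(y))$. Thus $\hat y\ne0$, and $\hat y\in I_{j-1}$.

The representatives $\mathrm{rep}(y)$ and $\mathrm{rep}(\hat y)$ are distinct, because $y$ and $\hat y$ are at distance at least $\lambda_j>12\lambda_{j-1}$. Both have labels within $6\eta_j$ of $\ell_j(s(y))$. Different lonely slots therefore give disjoint pairs of representatives, so $|Y'|\ge2L$.

Adding this inequality to twice (7) gives $3|Y'|\ge4|Y|$. ■

*Proof of Theorem 3(b):* Suppose that the conclusion of Lemma 6 holds and that slot $t$ succeeds. Since $\|\bar p\|\le k$, Proposition 4 gives
$$\|v^t\|\le\varepsilon+\nu k\le(k+1)\sigma^4\le\eta_k.$$
So $\{0,t\}$ is a $k$-collision and $P_k\ge1$. Lemma 7 yields $T\ge P_0\ge(4/3)^k$, a contradiction. ■

*Remark* 1. The construction also gives a lower bound for convex optimization with inexact gradients. Take $\nu=0$ and $F(\bar p)=\Gamma(D\bar p)+\langle\nabla H(0),\bar p\rangle$. By (5) and (6),
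$$\|v\|\le\|\nabla F(\bar p)\|,\qquad\|\nabla F(\bar p)+\tfrac32v\|\le2\delta\|v\|.$$
Thus $-\frac32v$ is a gradient of $F$ with relative error at most $2^{-k}$. With this oracle on the ball of radius $1/2$, reaching a point with $\|\nabla F\|\le\varepsilon$ takes exponentially many queries.

## V. Pricing Algorithms for Tractable Cases

The hard instances combine non-separable private costs with very different sensitivities. We now show that each ingredient is needed.

### A. Separable Private Costs

Suppose that $f_m(\xi)=\sum_rf_{m,r}(\xi_r)$ with convex summands. This includes the game of [1], coverage restrictions and per-RRH quotas. For a set $A$ of candidate prices, define the sectors
$$A_r(p)=\{q\in A:\ p_r-q_r\ge p_s-q_s\ \text{ for all }s\}.$$

**Algorithm 1** Sector elimination

1. Start with $A=[0,1]^R$.
2. Post a price $p$ whose $R$ sectors have equal volume. Stop if it succeeds.
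3. Choose $r$ maximizing $(X_r(p)-X^*_r)/N_r$, remove $A_r(p)$ from $A$, and return to step 2.

**Theorem 8.** *For separable private costs and arbitrary unknown $\pi_m\in[0,1]$, Algorithm 1 succeeds within $1+R^2\ln(4R^2MN^2/\varepsilon)$ slots.*

The proof is in Appendix D. The theorem bounds the number of slots, and we do not claim that step 2 can be computed efficiently.

### B. Sensitivities Bounded Away from Zero

Suppose that all $\pi_m>0$ and that the TO knows a bound
$$K\ge N\Big(1+\sum_m1/\pi_m\Big).$$
Let $\phi^\circ=\phi(p^\circ)$, and define the *base price* of $p$ as
$$q=p-p^\circ-K\big(\phi(p)-\phi^\circ\big).$$
The load turns out to be monotone in $q$. The TO can therefore run the ellipsoid method over base prices, and realize each one as follows.

**Algorithm 2** Realizing a base price $q$

1. Start with the congestion estimate $a=\phi^\circ$.
2. Post $p_a=p^\circ+q+K(a-\phi^\circ)$.
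3. Replace $a$ by $a+(\phi(p_a)-a)/(1+K)$, and return to step 2.

**Theorem 9.** *Let the private costs be arbitrary closed convex functions. Suppose that the TO knows $K$ and a bound $\rho\le\sqrt R$ on $\|p^*-p^\circ\|$, and may post any price within distance $6K^4\rho$ of $p^\circ$. Then it can succeed in $O(KR^2\log^2(KR/\varepsilon))$ slots.*

The proof is in Appendix E. The prices stay in the unit cube when $\rho\le1/(12K^4)$.

## VI. Related Work

The slicing game, its unique NE and the use of aggregate loads for pricing are due to D'Oro et al. [1]. The existence of tolls that enforce optimal flows for heterogeneous users was proved in [6], [7], where the population is known.

Bhaskar et al. [2] introduced the query model for inducing a target flow. They gave a polynomial-time algorithm for known commodities with equal sensitivities and unknown polynomial latencies, together with the linear lower bound mentioned above. Barman et al. [8] studied the different problem in which the target is the unknown optimal flow. The work closest to ours is that of Roth et al. [3], whose follower has an unknown, nonparametric, strongly concave utility. Theorem 3 shows that their polylogarithmic dependence on the accuracy does not extend to two followers who share congested resources and have arbitrary sensitivities.

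For heterogeneous users, Jalota et al. [4] learn tolls from aggregate flows with fixed travel times, and leave flow-dependent travel times for future work. The scheme in [5] handles congestion from aggregate observations, but its planner knows the distribution of the values of time.

Hiding information in local perturbations is standard in oracle lower bounds [9]. Exponential bounds for general fixed-point problems go back to [10]. They do not apply directly here, since our equilibria and clearing prices both minimize strongly convex functions. Our use of collisions is analogous to the analysis of Feistel networks [11], where the TO's task would correspond to inverting the network.

The upper bounds adapt known tools. Algorithm 1 follows the balanced-query idea of Chen, Li and Yannakakis [12], and obtains its partition by the convex argument of [13]. The change of variables in Theorem 9 is the regularization used for cohypomonotone operators [14].

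## VII. Conclusions

We have proved that high-precision price discovery from aggregate loads can require exponentially many slots. This happens with linear congestion and two tenants whose private costs are nearly quadratic, when one tenant is essentially indifferent to prices. Observing the tenants separately makes these instances easy. Separable costs and comparable sensitivities also lead to polynomial bounds. It remains open whether a polynomial bound independent of the number of tenants holds for general convex costs when the ratio of the sensitivities is bounded.

## Appendix

### A. Proof of Proposition 4 (Equilibrium Response)

*Private costs.* By (5) and $\nu\le\sigma^4$, the Hessian of $h_1$ is within a factor $1\pm O(\delta)$ of $I/2$. Likewise, the Hessian of $h_2$ is within a factor $1\pm O(\delta)$ of $D^2$.

At corresponding points, $\nabla^2f_m=(\nabla^2h_m)^{-1}-I$. Since $I\preceq\sigma^2D^{-2}$, the Hessians of $f_1$ and $f_2$ are within a factor $1\pm O(\delta)$ of $I$ and $D^{-2}$, respectively. In particular, both costs are smooth and convex.

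*The solution of (6).* The left side of (6) is the gradient of a 1-strongly convex function of $v$, so the solution exists and is unique. We have $\|\bar p\|\le\sqrt R/2\le k$, and hence $\|x\|\le d_1k\le\sigma$. Using $\lambda_k\le\sigma$,
$$\|v\|\le\|\nabla H(0)+D\nabla\Gamma(x)\|\le\sigma^3+d_1(\lambda_k+2\|x\|)\le\sigma^2.\tag{8}$$

*The equilibrium.* Put $u=v-\nu\bar p$ and $y=u+\bar p$, so that $Dy=x+Dv$. Let $\zeta_1=-\nabla h_1(v)$ and $\zeta_2=-\nabla h_2(y)$. By (6),
$$\zeta_1+\zeta_2=\frac{v-\nu y}{1-\nu}=u.$$
Also $\|\zeta_1\|\le\sigma^3+\|v\|$ and $\|\zeta_2\|\le\|u\|+\|\zeta_1\|$, and both are less than 1. Thus the allocations $\xi_m=\mathbf 1+\zeta_m$ are feasible.

At this profile, the gradient of $c_m$ along $\mathcal S_m$ is
$$(u+\zeta_m+\pi_m\bar p)-\nabla h_m^*(-\zeta_m)-\zeta_m=0.$$
So the profile is the NE, and $X(p)=X^*+u$.

*A clearing price.* The map $\bar p\mapsto\nabla H(\nu\bar p)+D\nabla\Gamma(D\bar p)$ is the gradient of a $(d_k^2/2)$-strongly convex function. It has a zero of norm at most
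$$2d_k^{-2}(\sigma^3+\sigma\lambda_k)\le4\sigma\theta^{-26k}\le2^{-R}.$$
At this zero, $v=\nu\bar p$ solves (6). Hence $p^\circ+\bar p$ is a clearing price. ■

### B. Proof of Lemma 6 (Isolated Slots Have Separated Labels)

*Step 1: Tilting a field.* Let $S$ be a set of at most $T$ points in the unit ball, and let $\mu\le\sigma$. We claim that some $j$-field of mesh $\mu$ has the following properties.

- Its gradient is $e_j$ at all points at distance less than $\mu$ from $S$.
- Its gradient is $0$ at distance less than $\mu$ from any point that is farther than $\mu/\theta$ from $S$.
- Its coefficients are integer multiples of $1/(\theta\mu)$, with $\ell_1$-norm at most $2^{O(k)}/(\theta\mu)$.

To prove this, rescale space by $1/\mu$. Partition $S$ into the connected groups obtained by joining points at sup-distance at most 4. Attach to each group the lattice points within sup-distance 2 of it. At most $5^kT$ lattice points are attached, and none is attached twice.

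For each group, fix one attached lattice point $i^0$. Give every point $i$ attached to that group the coefficients
$$(\omega_i,\omega'_i)=(i_j-i^0_j,\ 1)/(\theta\mu),$$
and note that $|i_j-i_j^0|\le4T$. Set all other coefficients to zero.

The functions $\chi_i$ sum to one. Therefore $Z(x)=(x_j-i^0_j)/(\theta\mu)$ at sup-distance less than 1 from the group. Similarly, $Z=0$ at sup-distance less than 1 from any point whose sup-distance from $S$ exceeds 4. Since $1/\theta>4\sqrt k$, the claim follows.

*Step 2: The cluster of an isolated slot.* Fix the algorithm's random choices and the indices $j,s,s',t$. Let $E$ be the set of typical $\omega$ for which the assertion of the lemma fails at these indices. For $\omega\in E$, the *transcript* $(v^1,\dots,v^{t-1})$ determines the positions $x^1,\dots,x^t$.

Form a graph on the slots $0,\dots,t$. Join $a$ and $b$ if either

1. their distance is at most $\theta\lambda_j$, or
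2. $a,b<t$ and $\|v^a-v^b\|\le\eta_{j-1}$.

Let $\mathcal C$ be the component of $s$. Consider an edge of the second kind with an endpoint within distance $\lambda_j$ of $s$. By isolation it is not a $(j-1)$-collision, so its endpoints are at distance less than $\lambda_{j-1}\le\theta\lambda_j$.

By induction along a shortest path from $s$, every slot of $\mathcal C$ is within distance $T\theta\lambda_j\le\lambda_j$ of $s$. In particular, $0\notin\mathcal C$ and $s'\notin\mathcal C$.

*Step 3: An invisible change of the instance.* Apply Step 1 twice.

- For $\alpha_j$, take $S=\{x^a:a\in\mathcal C\}$ and multiply the resulting coefficients by $1/d_j$.
- For $\beta_j$, take $S=\{v^a:a\in\mathcal C,\ a<t\}$ and multiply the resulting coefficients by $-1$.

Together these give a coefficient vector $\Delta$. It depends only on the transcript and takes countably many values. By (4),
$$\|\Delta\|_1\le2^{O(k)}\Big(\frac1{\theta^3d_j\lambda_j}+\frac1{\theta^2\eta_{j-1}}\Big)\le2^{O(k)}\frac{\theta^2}{\eta_j}.$$
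For $0\le h\le50\eta_j/\theta$ we thus have $\|h\Delta\|_1\le1$, so $\omega+h\Delta$ is admissible.

Replace $\omega$ by $\omega+h\Delta$ and consider a slot $a$ with $1\le a<t$. Note that $\|Dv^a\|\le\sigma^3$ is smaller than the mesh of $\alpha_j$.

- If $a\in\mathcal C$, then $D\nabla\Gamma(x^a+Dv^a)$ increases by $he_j$ and $\nabla H(v^a)$ decreases by $he_j$.
- If $a\notin\mathcal C$, then $a$ has no edge to $\mathcal C$, and neither term changes.

In both cases $(x^a,v^a)$ still satisfies (6). By uniqueness of the solution and induction on $a$, the transcript is unchanged. On the other hand, $\ell_j(s)$ increases by $h$, while $\ell_j(s')$ stays the same. This includes the case $s'=0$.

*Step 4: The probability bound.* For integers $0\le l<1/\theta$, define on $E$ the map
$$\Theta_l(\omega)=\omega+50\,l\,\eta_j\,\Delta.$$
The image determines the transcript, and therefore $\Delta$. It also determines $l$, because its label difference $\ell_j(s)-\ell_j(s')$ is within $20\eta_j$ of $50l\eta_j$. So the maps $\Theta_l$ are injective and have pairwise disjoint images.

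Each map is, on countably many pieces, a translation of $\ell_1$-length at most 1. Such a translation changes the product density by a factor of at most $e$. Under the unconditioned distribution this gives $\Pr(\Theta_lE)\ge\Pr(E)/e$ for each $l$, and hence $\Pr(E)\le e\theta$.

Conditioning on typical $\omega$ at most doubles this probability. A union bound over the indices gives a total of at most $2k(T+1)^3e\theta\le2^{-R}$. Averaging over the algorithm's random choices completes the proof. ■

### C. Proof of Theorem 3(c) (Separate Observations)

By Appendix A, a TO that observes both $X$ and $\xi_2$ can compute
$$z(x)=D\nabla\Gamma(x+Dv)=-\nabla H(v).$$
Let $z^*=-\nabla H(0)$. By (5),
$$\|z^*\|\le\sigma^3,\qquad\|v\|\le\|z-z^*\|,\qquad\|z+\tfrac32v-z^*\|\le\delta\|z-z^*\|.\tag{9}$$

*Inner loop.* By (6), $v$ is a $2\sigma$-Lipschitz function of $x$. Hence $x\mapsto x-D^{-1}z(x)$ has Lipschitz constant at most $2\sigma^2+\delta(1+2\sigma^2)\le1/2$.

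Given $z^\dagger$ with $\|z^\dagger\|\le3\sigma^3$, start from $x=0$ and iterate
$$x\leftarrow x-D^{-1}\big(z(x)-z^\dagger\big).$$
Each step is at most half as long as the previous one. So $\|z(x)-z^\dagger\|\le\varepsilon/4$ after $O(k^2)$ slots.

By (8), $\|z(0)\|\le5\sigma^3\theta^{-6k}$. The posted prices $p^\circ+\bar p$ therefore satisfy
$$\|\bar p\|\le4d_k^{-2}\|z(0)-z^\dagger\|\le32\sigma\theta^{-26k}\le\tfrac12,$$
and lie in the unit cube.

*Outer loop.* Start with $z^\dagger=0$. Run the inner loop, replace $z^\dagger$ by $z+\frac32v$, and repeat. By (9), the error $\gamma=\|z^\dagger-z^*\|$ is replaced by at most $\delta(\gamma+\varepsilon/4)$. It never exceeds $\sigma^3$, and it falls below $\varepsilon/4$ after $O(k)$ rounds.

The next inner loop ends with $\|v\|\le\varepsilon/2$. Then $\|X-X^*\|\le\varepsilon/2+\nu/2\le\varepsilon$. The total number of slots is $O(k^3)$. ■

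### D. Proof of Theorem 8 (Separable Private Costs)

*A comparison principle.* We first show that if $r$ maximizes $v_s-v'_s$ over $s$, then $\xi_{m,r}(v)\le\xi_{m,r}(v')$.

Suppose not. Since both demands sum to $n_m$, some $s$ has $\xi_{m,s}(v)<\xi_{m,s}(v')$. Move a small amount $\gamma>0$ from $r$ to $s$ in $\xi_m(v)$, and from $s$ to $r$ in $\xi_m(v')$. Both allocations remain feasible.

In the sum of the two objectives (2), the separable strictly convex terms strictly decrease. The linear terms change by $\gamma[(v_s-v_s')-(v_r-v'_r)]\le0$. This contradicts optimality.

*Existence of the query.* Let $A$ have positive volume, and let $q$ be uniform on $A$. The function
$$p\mapsto\mathbb E\max_r(p_r-q_r)-\frac1R\sum_rp_r$$
is convex and differentiable. It is invariant under adding a constant to all prices, and it is coercive modulo such constants. At a minimizer, each sector has a fraction $1/R$ of the volume.

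All sectors are then nonempty, so $p_s-p_r\le1$ for all $r,s$. After adding a constant, $p\in[0,1]^R$.

*Progress.* Suppose that the slot fails. The load deviations sum to zero, so one of them is at least $\varepsilon/(2R)$. The selected RRH $r$ therefore has $X_r(p)-X^*_r\ge\varepsilon/(2RN)$.

Let $\phi^*=\phi(p^*)$ and $q\in A_r(p)$. For every $m$, coordinate $r$ is a largest coordinate of $(\phi(p)+\pi_mp)-(\phi^*+\pi_mq)$. The comparison principle and (3) give
$$X_r(p)\le\sum_m\xi_{m,r}(\phi^*+\pi_mq)\le X_r^*+MN\|q-p^*\|.$$
So no candidate at distance less than $\rho_0=\varepsilon/(2RMN^2)$ from $p^*$ is ever removed.

These candidates have volume at least $(\rho_0/2R)^R$. Each failed slot multiplies the volume of $A$ by $1-1/R$. Hence at most $R^2\ln(2R/\rho_0)$ slots fail. ■

### E. Proof of Theorem 9 (Bounded Inverse Sensitivities)

*Monotonicity in the base price.* Let $\Delta$ denote differences between the equilibria at two prices. By (3),
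$$\langle\Delta\xi_m,\Delta\phi\rangle+\pi_m\langle\Delta\xi_m,\Delta p\rangle\le-\|\Delta\xi_m\|^2/N.$$
Completing the square in two ways and summing over $m$ gives
$$\langle\Delta X,\Delta p\rangle\le\tfrac K4\|\Delta\phi\|^2,\qquad\langle\Delta X,\Delta\phi\rangle\le\tfrac K4\|\Delta p\|^2.$$
Moreover, $\langle\Delta X,\Delta\phi\rangle\ge\max\{\|\Delta\phi\|^2,\|\Delta X\|^2/K\}$. It follows that
$$\langle\Delta X,\Delta q\rangle\le-\tfrac34\|\Delta X\|^2,\qquad\|\Delta X\|\le\tfrac K2\|\Delta p\|,\qquad\|\Delta\phi\|\le\tfrac{\sqrt K}2\|\Delta p\|.\tag{10}$$
The base price $q^*$ of $p^*$ thus has norm at most $K^2\rho$. We may assume $\varepsilon<K\rho$, since otherwise $p^\circ$ succeeds.

*Convergence of Algorithm 2.* For fixed $q$, define
$$W(a)=\tfrac12\sum_rN_ra_r^2+\sum_m\frac{g_m(a+\pi_mp_a)}{1+K\pi_m}.$$
This function is 1-strongly convex, and $\nabla W(a)=\nabla\Phi_{p_a}(a)$. Its minimizer $a^*$ therefore satisfies $a^*=\phi(p_{a^*})$, which means that $p_{a^*}$ has base price $q$.

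Difference quotients of convex functions are nondecreasing, and $1\le1+K\pi_m\le1+K$. Hence, for every vector $b$,
$$(1+K)\Big[W\Big(a+\frac b{1+K}\Big)-W(a)\Big]\le\Phi_{p_a}(a+b)-\Phi_{p_a}(a)\le W(a+b)-W(a).$$
By Proposition 1, $b=\phi(p_a)-a$ minimizes the middle term. So each step multiplies $W(a)-W(a^*)$ by at most $K/(1+K)$.

Initially $\|\nabla W(\phi^\circ)\|\le K\|q\|$. After $i$ steps we therefore have
$$\|a-a^*\|\le K\|q\|\,e^{-i/(2K+2)}.\tag{11}$$
In particular, all posted prices are within $3K^2\|q\|$ of $p^\circ$.

*The outer search.* Let $Q=2K^2\rho$ and $\gamma=\varepsilon^2/(8Q)\le\varepsilon/8$. Run the ellipsoid method from the ball $B(0,Q)$, which contains $B(q^*,\varepsilon/4)$.

If the current center $q$ lies outside $B(0,Q)$, separate it from that ball without posting a price. Otherwise, run Algorithm 2 for $O(K\log(KR/\varepsilon))$ slots. By (10) and (11), the last observed load is within $\gamma$ of $X(p_{a^*})$.

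Let $w$ be the deviation of this load from $X^*$. If $\|w\|\le\varepsilon$, the TO has succeeded. If not, (10) gives
$$\langle w,q^*-q\rangle\ge\tfrac34\big(\tfrac78\|w\|\big)^2-2Q\gamma\ge\tfrac14\|w\|^2.$$
The half-space $\{q':\langle w,q'-q\rangle\ge0\}$ thus contains $B(q^*,\varepsilon/4)$.

Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2R+2)}$ [15]. The search therefore succeeds within $O(R^2\log(KR/\varepsilon))$ cuts. ■
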